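\documentclass[a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Optimal local convergence rates of stabilized sequential quadratic programming methods in Banach spaces without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stabilized sequential quadratic programming (SQP) in Banach spaces is known to converge quadratically under the strict Robinson constraint qualification and the second-order sufficient condition (SOSC). We remove the constraint qualification and determine the best rates that the SOSC alone permits. A method solving one stabilized subproblem per iteration has primal error $O((C/k)^{k/4})$ after $k$ iterations, and no deterministic method using the same information has a better worst case. The same method is Q-quadratically convergent whenever an error bound holds, which covers the known case. A variant that builds its subproblems from Taylor polynomials of degree $q\ge2$ has R-order $(q+1)/2$ in the number of evaluations of the problem functions, and this order is also optimal. Thus, without constraint qualifications, second derivatives give the order $3/2$, and third derivatives give quadratic convergence.
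\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{P}
\mathop{\rm minimize}_{x\in X}\ f(x)\qquad\text{subject to}\quad G(x)\in K.
\end{equation}
Here $f\colon X\to\mathbb R$ and $G\colon X\to Y$ are of class $C^2$ on a real Banach space $X$, and $K\neq\emptyset$ is a closed convex subset of a real Hilbert space $Y$. This format includes conic programs and many control and identification problems. In infinite dimensions, constraint qualifications (CQs) are restrictive. For instance, an equality constraint with a compact linearization violates Robinson's CQ whenever $\dim Y=\infty$.

Stabilized sequential quadratic programming (SQP) was introduced by Wright~\cite{Wr} for degenerate nonlinear programs. Hager~\cite{Ha} removed the CQ from its analysis, and Fern\'andez and Solodov~\cite{FS} showed that the second-order sufficient condition (SOSC) is enough for fast local convergence; see also~\cite{IS}. Recently, Hang and Sarabi~\cite{HS} extended this result to piecewise linear-quadratic composite problems, and Wu et al.~\cite{WWH} obtained primal Q-quadratic convergence for nonlinear programs by correcting the multipliers. These analyses use a primal-dual error bound, which follows from the SOSC because the problems are finite-dimensional and have polyhedral structure.

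For problem~\eqref{P}, Kanzow and Steck~\cite{KS} proved the error bound under the SOSC and the strict Robinson CQ (SRCQ), and showed that it can fail under the SOSC alone. Uihlein and Wollner~\cite{UW} proved quadratic convergence of stabilized SQP in Hilbert spaces when $K$ is a finitely generated cone, the derivative of $G$ at the solution is a Fredholm operator, and a strengthened SOSC holds. Yamakawa~\cite{Ya} treated the general problem~\eqref{P}. He proved local quadratic convergence under the SRCQ, the SOSC, and Lipschitz continuity of the second derivatives, and left open whether fast convergence is possible without any CQ.

The purpose of this study is to answer this question and to find out exactly how fast the convergence can be. Near a KKT point $\bar v=(\bar x,\bar\lambda)$ satisfying the SOSC, we obtain the following results.
\begin{itemize}
\item[(a)] A method that solves one stabilized subproblem per iteration, started at a small distance $r_0$ from $\bar v$, satisfies
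\[
\nm{x_k-\bar x}\le Cr_0\,(Cr_0^2/k)^{k/4}\qquad(k\ge1),
\]
and its multipliers converge weakly (Theorem~\ref{th:rate}). No CQ, error bound, compactness, or structure of $K$ is needed. The constant $C$ and the radius of convergence depend only on the constants in the SOSC and on bounds for $\bar\lambda$ and the derivatives.
\item[(b)] If the error bound holds, in particular under the hypotheses of~\cite{Ya}, the same method converges Q-quadratically in both variables (Theorem~\ref{th:quad}). So does the iteration of~\cite{Ya} (Corollary~\ref{co:quad}).
\item[(c)] If the subproblems are built from Taylor polynomials of degree $q\ge2$, the points at which $f$ and $G$ are evaluated converge with R-order $(q+1)/2$, again without any CQ or error bound (Theorem~\ref{th:order}). The order is $3/2$ under the smoothness assumed in~\cite{Ya}, and it is $2$ with Lipschitz third derivatives.
\item[(d)] Among deterministic methods using the same information, the bound in (a) is optimal up to the value of $C$, and the order in (c) is optimal for every $q$ (Theorem~\ref{th:lower}). In particular, the theorem of~\cite{Ya} is false if the SRCQ is simply deleted, or even weakened to Robinson's CQ.
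\end{itemize}

Several ingredients come from other contexts. Our multiplier correction is an extragradient step in the sense of Solodov and Svaiter~\cite{SS}, taken in the dual variable only; it differs from the correction in~\cite{WWH}. Tying the stabilization parameter to the step length follows the large-step condition of Monteiro and Svaiter~\cite{MS}, which was applied to convex programs in~\cite{AMS}. Those works assume monotonicity, which the SOSC does not provide; Lemma~\ref{le:two} is our substitute. Deriving explicit superlinear rates from the inequality of arithmetic and geometric means is familiar from quasi-Newton theory~\cite{RN}. Anitescu~\cite{An} obtained the order $3/2$ for nonlinear programs, with quadratically constrained subproblems, under the Mangasarian--Fromovitz CQ and quadratic growth. Related orders for higher-order models appear in~\cite{GU}. The lower bounds use resisting oracles and chain functions as in~\cite{NY,CDHS}.

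Section~\ref{se:pre} fixes notation and optimality conditions, and Section~\ref{se:alg} states the methods. Section~\ref{se:conv} proves (a)--(c), and Section~\ref{se:low} proves (d).

\section{Preliminaries}\label{se:pre}

\subsection{Basic notation}
All norms are written $\nm\cdot$, the pairing of $X^*$ and $X$ is $\ip\cdot\cdot$, and inner products are $(\cdot,\cdot)$. The space $V\coloneqq X\times Y$ carries the sum norm, and $B(a,r)$ is the closed ball with center $a$ and radius $r$. For a closed convex set $S\subset Y$, we write $P_S$ for the metric projection, and $\mathcal T_S(y)$ and $\mathcal N_S(y)$ for the tangent and normal cones, which are empty if $y\notin S$. We recall that $P_S$ is nonexpansive, that $\mathcal N_S$ is monotone, that $\mu\in\mathcal N_S(y)$ if and only if $y=P_S(y+\mu)$, and that $\frac12\dist(\cdot,S)^2$ has the Fr\'echet gradient $I-P_S$.

\subsection{Optimality conditions}
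For $v=(x,\lambda)\in V$, the Lagrangian and the residual are
\[
L(v)\coloneqq f(x)+(\lambda,G(x)),\qquad R(v)\coloneqq\nm{L_x(v)}+\nm{G(x)-P_K(G(x)+\lambda)}.
\]
The Karush--Kuhn--Tucker (KKT) points are the zeros of $R$. We fix a KKT point $\bar v=(\bar x,\bar\lambda)$ and put
\[
\bar y\coloneqq G(\bar x),\quad A\coloneqq G'(\bar x),\quad H\coloneqq L_{xx}(\bar v),\quad
\Lambda\coloneqq\{\lambda\in\mathcal N_K(\bar y);\ f'(\bar x)+A^*\lambda=0\}.
\]
The set $\Lambda$ is closed and convex. Robinson's CQ (RCQ) is the condition $0\in\operatorname{int}(\bar y+AX-K)$. The SRCQ is the same condition with $K$ replaced by $\{y\in K;\ (\bar\lambda,y-\bar y)=0\}$.

\begin{definition}\label{de:sosc}
The SOSC holds at $\bar v$ if, for some $c,\eta>0$, we have $\ip{Hh}h\ge c\nm h^2$ whenever
\begin{equation}\label{eq:cone}
\ip{f'(\bar x)}h\le\eta\nm h,\qquad\dist(Ah,\mathcal T_K(\bar y))\le\eta\nm h.
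\end{equation}
\end{definition}

In~\cite{KS,Ya}, the second condition in~\eqref{eq:cone} is replaced by $Ah\in\mathcal T_K(\bar y)$. The two versions are equivalent under the RCQ \cite[Remark~3.68]{BS}, and hence under the hypotheses of~\cite{Ya}. Without a CQ, the version of~\cite{KS,Ya} does not even imply local optimality. Indeed, for $X=Y=\ell^2$, $K=\{0\}$, $f(x)=-\nm x^2$, and $G(x)=(x_j/j-x_j^2)_{j\ge1}$, it holds at $\bar v=0$ because $A$ is injective, while the $j$th unit vector divided by $j$ is feasible for every $j$.

\begin{definition}
The error bound holds at $\bar v$ if, for some $m,\gamma>0$,
\begin{equation}\label{eq:eb}
\nm{x-\bar x}+\dist(\lambda,\Lambda)\le mR(v)\qquad\text{for all }v=(x,\lambda)\in B(\bar v,\gamma).
\end{equation}
\end{definition}

The SRCQ and the SOSC together imply~\eqref{eq:eb} and $\Lambda=\{\bar\lambda\}$ \cite[Theorem~3.2]{KS}. We use~\eqref{eq:eb} only for result (b).

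\section{Stabilized SQP methods}\label{se:alg}
For $v=(x,\lambda)\in V$ and $\sigma>0$, the stabilized subproblem is
\[
{\rm P}(v,\sigma)\qquad
\begin{aligned}
&\mathop{\rm minimize}_{(d,\mu)\in V}&&\ip{f'(x)}d+\tfrac12\ip{L_{xx}(v)d}d+\tfrac\sigma2\nm\mu^2\\
&\text{subject to}&&G(x)+G'(x)d-\sigma(\mu-\lambda)\in K.
\end{aligned}
\]
For fixed $d$, the best $\mu$ is
\begin{equation}\label{eq:mu}
\mu(d)\coloneqq\lambda+\frac{G(x)+G'(x)d-y(d)}\sigma\in\mathcal N_K(y(d)),\qquad y(d)\coloneqq P_K(G(x)+G'(x)d+\sigma\lambda).
\end{equation}
Eliminating $\mu$ leaves the continuously differentiable function
\[
\varphi(d)\coloneqq\ip{f'(x)}d+\tfrac12\ip{L_{xx}(v)d}d+\tfrac1{2\sigma}\dist(G(x)+G'(x)d+\sigma\lambda,K)^2,
\]
with $\varphi'(d)=f'(x)+L_{xx}(v)d+G'(x)^*\mu(d)$. Since minimizers need not exist in a Banach space, we ask only for approximate stationarity.

\begin{definition}\label{de:approx}
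An approximate solution of P$(v,\sigma)$ is a pair $(d,\mu(d))$ with $\nm d\le\sqrt\sigma$ and $\nm{\varphi'(d)}\le\sigma^2$.
\end{definition}

The iteration of~\cite{Ya} takes $\sigma=R(v)$ and moves to $(x+d,\mu)$. By~\eqref{eq:mu}, the linearization error of $G$ enters $\mu$ divided by $\sigma$. Without an error bound, we cannot expect these perturbations to be summable. Our first method therefore compensates for the linearization error unless it is negligible, and it reduces $\sigma$ in proportion to the size of the last step.

\begin{algo}[Corrected stabilized SQP method]\label{al:1}\mbox{}
\begin{description}
\item[Step 0.] Choose $v_0=(x_0,\lambda_0)\in V$ and $\theta\ge1$. Set $\sigma_0\coloneqq R(v_0)$ and $k\coloneqq0$.
\item[Step 1.] Stop if $\sigma_k=0$. Otherwise, set $\tau_k\coloneqq\sigma_k$.
\item[Step 2.] Find an approximate solution $(d_k,\mu_k)$ of P$(v_k,\sigma_k)$, and set
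\[
p_k\coloneqq\nm{d_k}^2/\sigma_k,\qquad t_k\coloneqq\nm{\mu_k-\lambda_k},\qquad s_k\coloneqq p_k+t_k+\tau_k.
\]
\item[Step 3.] Define $v_{k+1}=(x_{k+1},\lambda_{k+1})$ by $x_{k+1}\coloneqq x_k+d_k$ and
\[
\lambda_{k+1}\coloneqq
\begin{cases}
\mu_k&\text{if }p_k\le2^{-k}\sigma_0,\\
\mu_k+\sigma_k^{-1}\bigl(G(x_{k+1})-G(x_k)-G'(x_k)d_k\bigr)&\text{otherwise.}
\end{cases}
\]
\item[Step 4.] Set $\sigma_{k+1}\coloneqq\min\{\sigma_k/2,\ \theta s_k\sigma_k,\ \theta R(v_{k+1})\}$, increase $k$ by one, and go to Step~1.
\end{description}
\end{algo}

The second method evaluates $f$, $G$, and their derivatives only at selected iterates $z_0,z_1,\dots$. In between, it works with Taylor polynomials, whose accuracy is measured by $\tau_k$.

\begin{algo}[Variant with Taylor models of degree $q\ge2$]\label{al:2}
Run Algorithm~\ref{al:1} from a point with $R(v_0)<1$, set $z_0\coloneqq x_0$ and $j\coloneqq0$, and make the following changes.
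\begin{itemize}
\item In Step~1, set $\tau_k\coloneqq\sigma_k+(\nm{x_k-z_j}+\sqrt{\sigma_k})^{q+1}/\sigma_k$. If $\tau_k>(\log\sigma_k)^{-2}$, then set $z_{j+1}\coloneqq x_k$, increase $j$ by one, and recompute $\tau_k$.
\item In Steps~2 and~3, replace $f$ and $G$ by their Taylor polynomials of degree $q$ at $z_j$.
\item In Step~4, omit the term $\theta R(v_{k+1})$.
\end{itemize}
\end{algo}

\section{Local convergence analysis}\label{se:conv}
The standing assumptions of this section are the following:
\begin{description}
\item[{\rm(A1)}] $\bar v$ satisfies the SOSC of Definition~\ref{de:sosc};
\item[{\rm(A2)}] $f''$ and $G''$ are Lipschitz continuous near $\bar x$. For Algorithm~\ref{al:2}, the derivatives of order $q$ also exist and are Lipschitz continuous near $\bar x$.
\end{description}
We fix $M\ge1$ such that the SOSC holds with $c=\eta=1/M$, that $\nm{\bar\lambda}\le M$, and that on $B(\bar x,1/M)$ the norms of $G'$, $f''$, $G''$ and the Lipschitz constants in (A2) are at most $M$. A \emph{constant} is a positive number depending only on $M$ (and on $q$ for Algorithm~\ref{al:2}). The letter $C$ denotes constants that may change from line to line; they never depend on $\theta$. The algorithms stop only at KKT points, so we consider runs that do not stop.

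We first derive two consequences of the SOSC.

\begin{lemma}\label{le:sosc}
There is a constant $\kappa$ such that, for all $h\in X$ and $y\in K$,
\[
\ip{Hh}h+\kappa\nm{Ah-(y-\bar y)}^2+\kappa(\bar\lambda,\bar y-y)^2\ge c\nm h^2.
\]
\end{lemma}

\begin{proof}
Let $\zeta\coloneqq Ah-(y-\bar y)$ and $g\coloneqq(\bar\lambda,\bar y-y)\ge0$. Then $\ip{f'(\bar x)}h=g-(\bar\lambda,\zeta)$ and $\dist(Ah,\mathcal T_K(\bar y))\le\nm\zeta$. If $h$ satisfies~\eqref{eq:cone}, the claim follows from (A1). Otherwise $\eta\nm h\le g+M\nm\zeta$, and $\kappa\ge2M^2(c+\nm H)/\eta^2$ suffices.
\end{proof}

By a \emph{triple} we mean $(x,y,\mu)\in X\times K\times Y$ with $\mu\in\mathcal N_K(y)$. Its \emph{residuals} are $\alpha\coloneqq L_x(x,\mu)$ and $\beta\coloneqq G(x)-y$. Since $y=P_K(y+\mu)$, we have
\begin{equation}\label{eq:res}
R(x,\mu)\le\nm\alpha+2\nm\beta.
\end{equation}
The next lemma is a monotonicity inequality with a defect. The important point is that the primal error of only one of the two triples appears on the right.

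\begin{lemma}\label{le:two}
There is a constant $\rho\le1/M$ with the following property. If $(x,y,\mu)$ and $(x',y',\mu')$ are triples with residuals $(\alpha,\beta)$ and $(\alpha',\beta')$, and $(x,\mu),(x',\mu')\in B(\bar v,\rho)$, then
\begin{equation}\label{eq:two}
\tfrac c2\nm{x-x'}^2+(\mu-\mu',\beta-\beta')\le C\bigl(\nm{\alpha-\alpha'}^2+\nm\beta^2+\nm{x'-\bar x}^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $h\coloneqq x-x'$ and $\zeta\coloneqq Ah-(y-\bar y)$. From $\zeta=\beta-A(x'-\bar x)-[G(x)-\bar y-A(x-\bar x)]$ we get
\[
\nm\zeta\le\nm\beta+C\nm{x'-\bar x}+C\rho\nm h.
\]
Moreover, $0\le(\bar\lambda,\bar y-y)\le(\bar\lambda-\mu,\bar y-y)\le\rho(M\nm h+\nm\zeta)$. Hence Lemma~\ref{le:sosc} gives
\[
\ip{Hh}h\ge(c-C\rho^2)\nm h^2-C\bigl(\nm\beta^2+\nm{x'-\bar x}^2\bigr).
\]
On the other hand, Taylor's formula and $(\mu-\mu',y-y')\ge0$ yield
\begin{align*}
\ip{\alpha-\alpha'}h&=\ip{L_x(x,\mu)-L_x(x',\mu)}h+(\mu-\mu',G'(x')h)\\
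&\ge\ip{Hh}h+(\mu-\mu',G(x)-G(x'))-C\rho\nm h^2\\
&\ge\ip{Hh}h+(\mu-\mu',\beta-\beta')-C\rho\nm h^2.
\end{align*}
The left side is at most $\frac c4\nm h^2+\frac1c\nm{\alpha-\alpha'}^2$. Thus~\eqref{eq:two} holds for small $\rho$.
\end{proof}

Let $\Lambda_\rho\coloneqq\Lambda\cap B(\bar\lambda,\rho)$. Taking $(\bar x,\bar y,\lambda^*)$ as the second triple gives
\begin{equation}\label{eq:one}
\tfrac c2\nm{x-\bar x}^2+(\mu-\lambda^*,\beta)\le C(\nm\alpha^2+\nm\beta^2)\qquad(\lambda^*\in\Lambda_\rho).
\end{equation}
Every $v=(x,\lambda)$ near $\bar v$ has a \emph{natural triple}, given by $y=P_K(G(x)+\lambda)$ and $\mu=\lambda+G(x)-y$. It satisfies
\begin{equation}\label{eq:nat}
\nm{\mu-\lambda}=\nm\beta\le R(v),\qquad\nm\alpha\le MR(v).
\end{equation}
The function $R$ is $C$-Lipschitz on $B(\bar v,\rho)$. Therefore~\eqref{eq:one} with $\lambda^*=\bar\lambda$ and~\eqref{eq:nat} show that, on a ball of constant radius around $\bar v$,
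\begin{equation}\label{eq:init}
R(v)\le C\nm{v-\bar v},\qquad\nm{x-\bar x}^2\le CR(v)\nm{v-\bar v}.
\end{equation}

We next study one iteration of either algorithm and drop the index $k$. Define
\[
e\coloneqq\nm{x-\bar x},\qquad\delta\coloneqq\nm{\lambda-\bar\lambda},\qquad\Delta\coloneqq\delta+e^2/\sigma+\tau.
\]
Note that $\sigma\le\tau\le\Delta$ and $e\le\sqrt{\sigma\Delta}\le\Delta$. Let $\tilde f$ and $\tilde G$ be the functions used in Steps~2 and~3, and let $\tilde L$ be their Lagrangian; $\varphi$, $y(d)$, and $\mu(d)$ are formed with these functions. If $\Delta$ is small, then on $B(x,\sqrt\sigma)$,
\begin{equation}\label{eq:model}
\nm{\tilde f^{(i)}-f^{(i)}}\le M\tau\sigma^{1-i/2},\qquad\nm{\tilde G^{(i)}-G^{(i)}}\le M\tau\sigma^{1-i/2}\qquad(i=0,1,2).
\end{equation}
This is trivial for Algorithm~\ref{al:1}. For Algorithm~\ref{al:2}, the number $\ell\coloneqq\nm{x-z_j}+\sqrt\sigma$ satisfies $\ell^{q+1}\le\sigma\tau\le\Delta^2$. Hence all points involved lie in $B(\bar x,1/M)$, and the Taylor remainders are at most $M\ell^{q+1-i}\le M\tau\sigma^{1-i/2}$.

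\begin{proposition}\label{pr:step}
There is a constant $\bar\Delta$ such that the subproblem has an approximate solution whenever $\Delta\le\bar\Delta$. In this case, every approximate solution $(d,\mu)$ satisfies
\begin{equation}\label{eq:apriori}
\sqrt w+\nm{\mu-\bar\lambda}+s\le C\Delta,\qquad\text{where }w\coloneqq\nm{x+d-\bar x}^2/\sigma.
\end{equation}
\end{proposition}

\begin{proof}
Let $\bar d\coloneqq\bar x-x$. Consider any $d$ such that
\begin{equation}\label{eq:vi}
\nm d\le\sqrt\sigma,\qquad\ip{\varphi'(d)}{d-\bar d}\le\sigma^2\nm{d-\bar d}.
\end{equation}
Every approximate solution has this property. Write $h\coloneqq d-\bar d$, $y\coloneqq y(d)$, $\nu\coloneqq\mu(d)-\bar\lambda$, $\tilde A\coloneqq\tilde G'(x)$, $\tilde H\coloneqq\tilde L_{xx}(v)$, and
\[
a\coloneqq\tilde f'(x)+\tilde H\bar d+\tilde A^*\bar\lambda,\qquad
b\coloneqq\lambda-\bar\lambda+\sigma^{-1}(\tilde G(x)+\tilde A\bar d-\bar y).
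\]
By Taylor's formula, $L_x(\bar v)=0$, and~\eqref{eq:model},
\[
\nm a\le C(e^2+e\delta+\tau\sqrt\sigma)\le C\sqrt\sigma\Delta,\qquad\nm b+\nm{\tilde A-A}+\nm{\tilde H-H}\le C\Delta.
\]
We have $\varphi'(d)=a+\tilde Hh+\tilde A^*\nu$, and~\eqref{eq:mu} reads $\tilde Ah-(y-\bar y)=\sigma(\nu-b)$. Thus~\eqref{eq:vi} gives
\begin{equation}\label{eq:vi2}
\ip{\tilde Hh}h+(\nu,y-\bar y)+\sigma(\nu,\nu-b)\le(\sigma^2+\nm a)\nm h.
\end{equation}
Let $g\coloneqq(\bar\lambda,\bar y-y)\ge0$. Since $P_K$ is nonexpansive, $\nm{y-\bar y}\le\nm{\tilde Ah+\sigma(b+\bar\lambda)}\le C\sqrt\sigma$, so $\kappa g\le1$ for small $\bar\Delta$. As $\mu(d)\in\mathcal N_K(y)$, it follows that $(\nu,y-\bar y)\ge g\ge\kappa g^2$. Furthermore, $\nm{Ah-(y-\bar y)}\le C\Delta\nm h+\sigma\nm{\nu-b}$. Applying Lemma~\ref{le:sosc} in~\eqref{eq:vi2}, we obtain
\[
(c-C\Delta)\nm h^2+\sigma\nm\nu^2\le C\sqrt\sigma\Delta\nm h+C\sigma\Delta\nm\nu+C\sigma^2(\nm\nu^2+\Delta^2).
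\]
For small $\bar\Delta$, Young's inequality yields $\nm h^2/\sigma+\nm\nu^2\le C\Delta^2$. Consequently,
\begin{equation}\label{eq:int}
\nm d\le\sqrt\sigma(\sqrt\Delta+C\Delta)<\sqrt\sigma.
\end{equation}
Hence $p\le C\Delta$ and $t\le\nm\nu+\delta\le C\Delta$, which proves~\eqref{eq:apriori}.

It remains to show existence. The function $\varphi$ is continuous and bounded below on $B(0,\sqrt\sigma)$. By Ekeland's principle~\cite{Ek}, some $d$ minimizes $\varphi+\sigma^2\nm{\cdot-d}$ over this ball. The ball contains $\bar d$, so $d$ satisfies~\eqref{eq:vi}. By~\eqref{eq:int}, $d$ is an interior point, and therefore $\nm{\varphi'(d)}\le\sigma^2$.
\end{proof}

An iteration produces the triple $(x+d,y(d),\mu)$. In what follows, $\alpha$ and $\beta$ denote its residuals, and $\hat\lambda\coloneqq\lambda+\beta/\sigma$.

\begin{proposition}\label{pr:fejer}
The constant $\bar\Delta$ can be chosen so that $\Delta\le\bar\Delta$ implies
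\begin{gather}
\nm{\hat\lambda-\mu}\le C(p+\tau),\qquad\nm\beta\le C\sigma s,\qquad\nm\alpha\le C\sqrt\sigma(p+\tau+t^2)\le C\sqrt\sigma s,\label{eq:ab}\\
\nm{\hat\lambda-\lambda^*}^2+\tfrac12t^2+cw\le\nm{\lambda-\lambda^*}^2+C(p^2+\tau^2)\qquad(\lambda^*\in\Lambda_\rho).\label{eq:fejer}
\end{gather}
\end{proposition}

\begin{proof}
By~\eqref{eq:mu}, $\sigma(\hat\lambda-\mu)=G(x+d)-\tilde G(x)-\tilde G'(x)d$. Together with~\eqref{eq:model}, this gives the first two estimates in~\eqref{eq:ab}. Taylor's formula gives
\begin{equation}\label{eq:alpha}
\nm{\alpha-L_x(x,\mu)-L_{xx}(v)d}\le C(\nm d^2+t\nm d),
\end{equation}
and $L_x(x,\mu)+L_{xx}(v)d$ differs from $\varphi'(d)$ by at most $C\tau\sqrt\sigma$. The third estimate follows because $\nm{\varphi'(d)}\le\sigma^2$ and $t\nm d\le\sqrt\sigma(p+t^2)$.

Since $\hat\lambda-\lambda=\beta/\sigma$, expanding the squares shows that
\[
\nm{\hat\lambda-\lambda^*}^2+t^2=\nm{\lambda-\lambda^*}^2+\nm{\hat\lambda-\mu}^2+2\sigma^{-1}(\mu-\lambda^*,\beta).
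\]
By~\eqref{eq:apriori}, we may apply~\eqref{eq:one}. With~\eqref{eq:ab}, it bounds the last term by $-cw+C(p^2+\tau^2)+C(t^2+\sigma)t^2$. For small $\bar\Delta$ we have $C(t^2+\sigma)\le\frac12$, and~\eqref{eq:fejer} follows.
\end{proof}

We now restore the index $k$. The main difficulty is to sum the terms $p_k^2$ in~\eqref{eq:fejer}. We do this by applying Lemma~\ref{le:two} to consecutive iterates.

\begin{proposition}\label{pr:main}
Let $r_0\coloneqq\nm{v_0-\bar v}$. Put $T\coloneqq r_0$ for Algorithm~\ref{al:1} and $T\coloneqq1/|\log r_0|$ for Algorithm~\ref{al:2}. There are constants $\bar\theta$ and $r$ such that, if $\theta\ge\bar\theta$ and $r_0\le r$, then the algorithm is well defined and every run satisfies
\begin{equation}\label{eq:main}
\sup_k\Delta_k\le CT,\qquad\sum_{k=0}^\infty s_k^2\le CT^2.
\end{equation}
Moreover, $x_k\to\bar x$, and $\{\lambda_k\}$ and $\{\mu_k\}$ converge weakly to the same element of $\Lambda$.
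\end{proposition}

\begin{proof}
We have $\sigma_k\le2^{-k}\sigma_0$ and $\sigma_0\le Cr_0$. In Algorithm~\ref{al:2}, a recomputed $\tau_k$ is at most $2\sqrt{\sigma_k}$. Hence, for small $r$, that algorithm always has $\tau_k\le(\log\sigma_k)^{-2}\le(|\log\sigma_0|+k\log2)^{-2}$. For both algorithms, these facts and~\eqref{eq:init} give
\begin{equation}\label{eq:T}
\sum_k(\tau_k+2^{-k}\sigma_0)\le CT,\qquad\Delta_0\le CT.
\end{equation}
Let $\varepsilon\le\bar\Delta$ be a small constant, to be fixed below, and let $\theta\ge1/\varepsilon$. The constants $C$ in this proof do not depend on $\varepsilon$.

\emph{The multiplier update.} Suppose that $\Delta_k\le\varepsilon$. In the second case of Step~3, $\lambda_{k+1}-\hat\lambda_k=\sigma_k^{-1}(\tilde G-G)(x_{k+1})$. Thus, in both cases, \eqref{eq:model} and~\eqref{eq:ab} imply
\begin{equation}\label{eq:upd}
\nm{\lambda_{k+1}-\hat\lambda_k}\le C(\tau_k+2^{-k}\sigma_0),\qquad\nm{\lambda_{k+1}-\mu_k}\le Cs_k.
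\end{equation}
By~\eqref{eq:fejer} and the inequality $\nm a^2\le\nm b^2+2\nm a\nm{a-b}$, every $\lambda^*\in\Lambda_\rho$ then satisfies
\begin{equation}\label{eq:qf}
\nm{\lambda_{k+1}-\lambda^*}^2+\tfrac12t_k^2+cw_k\le\nm{\lambda_k-\lambda^*}^2+C(p_k^2+\tau_k^2)+C(\tau_k+2^{-k}\sigma_0)\nm{\lambda_{k+1}-\lambda^*}.
\end{equation}

\emph{Consecutive iterations.} Suppose that $k\ge1$ and $\Delta_{k-1}\le\varepsilon$. We claim that some triple $(x_k,y^\circ,\mu^\circ)$, with residuals $\alpha^\circ$ and $\beta^\circ$, satisfies
\begin{equation}\label{eq:cert}
\nm{\mu^\circ-\lambda_k}\le Cs_{k-1},\qquad\nm{\beta^\circ}\le C\varepsilon\sigma_k,\qquad\nm{\alpha^\circ}^2+\nm{\beta^\circ}^2\le C\varepsilon\sigma_ks_{k-1}.
\end{equation}
If $\sigma_k=\theta R(v_k)$, then $R(v_k)\le\varepsilon\sigma_k$ and $\sigma_k\le s_{k-1}$, so the natural triple of $v_k$ works by~\eqref{eq:nat}. Otherwise, Step~4 and~\eqref{eq:apriori} give
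\[
\sigma_{k-1}s_{k-1}=\sigma_k\max\{2s_{k-1},1/\theta\}\le C\varepsilon\sigma_k,
\]
and the triple produced by iteration $k-1$ works by~\eqref{eq:ab} and~\eqref{eq:upd}. This proves the claim.

By~\eqref{eq:apriori}, \eqref{eq:upd}, and~\eqref{eq:cert}, the point $(x_k,\mu^\circ)$ is within $C\varepsilon\le\rho$ of $\bar v$. Hence~\eqref{eq:one} with $\lambda^*=\bar\lambda$ yields
\begin{equation}\label{eq:e}
e_k^2/\sigma_k\le C\varepsilon(\delta_k+s_{k-1}).
\end{equation}
Suppose that also $\Delta_k\le\varepsilon$. Then $\nm{\beta_k}\le C\varepsilon\sigma_k$, $\nm{\alpha_k}^2\le C\varepsilon\sigma_ks_k$, and $\nm{\mu^\circ-\mu_k}\le C(s_{k-1}+s_k)$. Apply Lemma~\ref{le:two} with $(x_k,y^\circ,\mu^\circ)$ as the first triple and the triple produced by iteration $k$ as the second. Dividing by $\sigma_k$, we get $p_k\le C\varepsilon(s_{k-1}+s_k)+Cw_k$. Since $w_k\le C\varepsilon^2$ by~\eqref{eq:apriori},
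\begin{equation}\label{eq:p}
p_k^2\le C\varepsilon^2(s_{k-1}^2+s_k^2+w_k).
\end{equation}

\emph{Induction.} Assume that $\Delta_k\le\varepsilon$ for $0\le k\le n$; by~\eqref{eq:T}, this holds for $n=0$ if $r$ is small. Iterations $0,\dots,n$ can then be carried out by Proposition~\ref{pr:step}. Put
\[
D\coloneqq\max_{k\le n+1}\delta_k,\qquad W\coloneqq\sum_{k=0}^n(s_k^2+w_k).
\]
Sum~\eqref{eq:qf} with $\lambda^*=\bar\lambda$ from $0$ to each index up to $n$, and use~\eqref{eq:T} and $s_k^2\le3(p_k^2+t_k^2+\tau_k^2)$. This gives the first inequality in
\[
D^2+W\le C\Bigl(T^2+DT+\sum_{k=0}^np_k^2\Bigr)\le C(T^2+DT+\varepsilon^2W).
\]
The second follows from $p_0\le C\Delta_0\le CT$ and~\eqref{eq:p}. We now fix $\varepsilon$ so that, in addition, $C\varepsilon^2\le\frac12$ here. Then $D^2+W\le CT^2$, and~\eqref{eq:e} with $k=n+1$ gives $\Delta_{n+1}\le CT$, where $C$ does not depend on $n$. For small $r$ we have $CT\le\varepsilon$. The induction is complete, and~\eqref{eq:main} holds with $\bar\theta\coloneqq1/\varepsilon$.

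\emph{Convergence.} By~\eqref{eq:main} and~\eqref{eq:ab}, the sequences $e_k$, $t_k$, $\alpha_k$, and $\beta_k$ tend to zero. In particular, $y_k\coloneqq G(x_{k+1})-\beta_k\to\bar y$. Passing to the limit in $\alpha_k=f'(x_{k+1})+G'(x_{k+1})^*\mu_k$ and in $(\mu_k,y-y_k)\le0$ for $y\in K$, we find that all weak cluster points of $\{\lambda_k\}$ lie in $\Lambda_\rho$. The error terms in~\eqref{eq:qf} are summable, so $\nm{\lambda_k-\lambda^*}$ converges for every $\lambda^*\in\Lambda_\rho$. By Opial's lemma~\cite{Op}, these two properties imply that $\{\lambda_k\}$ converges weakly to a point of $\Lambda_\rho$. Since $t_k\to0$, $\{\mu_k\}$ has the same weak limit.
\end{proof}

We can now prove the three convergence theorems.

\begin{theorem}\label{th:rate}
Suppose that (A1) and (A2) hold. There are $\bar\theta,r,C>0$, depending only on $M$, such that Algorithm~\ref{al:1} is well defined whenever $\theta\ge\bar\theta$ and $r_0=\nm{v_0-\bar v}\le r$. Every such run satisfies
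\[
\nm{x_k-\bar x}+R(x_k,\mu_{k-1})\le Cr_0\Bigl(\frac{C\theta^2r_0^2}k\Bigr)^{k/4}\qquad(k\ge1),
\]
and $\{\lambda_k\}$ converges weakly to an element of $\Lambda$.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:main}, only the estimate remains. Step~4, the inequality of arithmetic and geometric means, and~\eqref{eq:main} give
\begin{equation}\label{eq:amgm}
\sigma_k\le\theta s_{k-1}\sigma_{k-1}\le\sigma_0\prod_{i<k}\theta s_i\le\sigma_0\Bigl(\frac{\theta^2}k\sum_{i<k}s_i^2\Bigr)^{k/2}\le\sigma_0\Bigl(\frac{C\theta^2T^2}k\Bigr)^{k/2}.
\end{equation}
Here $T=r_0$ and $\sigma_0\le Cr_0$. Finally, $e_k^2\le\Delta_k\sigma_k\le Cr_0\sigma_k$, while~\eqref{eq:res} and~\eqref{eq:ab} give $R(x_k,\mu_{k-1})^2\le Cs_{k-1}^2\sigma_{k-1}\le Cr_0\theta s_{k-1}\sigma_{k-1}$.
\end{proof}

The radius $r$ does not depend on $\theta$. Hence $\bar\theta$ need not be known: the choice $\theta=1/R(v_0)$ is admissible for all non-KKT points $v_0$ near $\bar v$.

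Next, we show that Algorithm~\ref{al:1} accelerates by itself when the error bound holds. We write $C'$ for numbers that may also depend on $m$ in~\eqref{eq:eb}.

\begin{lemma}\label{le:eb}
Suppose that~\eqref{eq:eb} holds. Let $(d,\mu)$ be an approximate solution of P$(v,\sigma)$ for the exact functions $f$ and $G$, and let $\tau=\sigma$. If $\Delta$ is small enough, depending on $M$ and $\gamma$, then
\[
R(x+d,\mu)\le Cs(\sigma+\nm d),\qquad\nm{x+d-\bar x}\le s(C_1e+C'\sigma),\qquad t\le C'(R(v)+p+\sigma),
\]
where $C_1$ depends only on $M$.
\end{lemma}

\begin{proof}
By~\eqref{eq:alpha}, $\nm\alpha\le\sigma^2+C(\sigma p+t\nm d)\le Cs(\sigma+\nm d)$. With~\eqref{eq:res} and $\nm\beta\le C\sigma s$, this proves the first inequality. For small $\Delta$, the points $v$ and $(x+d,\mu)$ lie in $B(\bar v,\min\{\rho,\gamma\})$, so $P_\Lambda(\lambda)$ and $P_\Lambda(\mu)$ lie in $\Lambda_\rho$. Let $e_+\coloneqq\nm{x+d-\bar x}$. From~\eqref{eq:one} with $\lambda^*=P_\Lambda(\mu)$, \eqref{eq:eb}, and~\eqref{eq:res}, we obtain
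\[
\tfrac c2e_+^2\le m\nm\beta(\nm\alpha+2\nm\beta)+C(\nm\alpha^2+\nm\beta^2)\le C\nm\alpha^2+C'\nm\beta^2.
\]
Thus $e_+\le Cs(e+e_+)+C's\sigma$, and the second inequality follows because $Cs\le\frac12$ for small $\Delta$. The third follows from~\eqref{eq:fejer} with $\lambda^*=P_\Lambda(\lambda)$ and~\eqref{eq:eb}.
\end{proof}

\begin{theorem}\label{th:quad}
Suppose that (A1), (A2), and~\eqref{eq:eb} hold, and let $\theta\ge\max\{\bar\theta,2C_1\}$. If $v_0$ is close enough to $\bar v$, then the sequence $\{v_k\}$ of Algorithm~\ref{al:1} converges in norm and Q-quadratically to a point $v^*\in\{\bar x\}\times\Lambda$.
\end{theorem}

\begin{proof}
By~\eqref{eq:main}, Lemma~\ref{le:eb} and~\eqref{eq:eb} apply at every iteration, and $s_k\to0$. Hence, for large $k$,
\begin{equation}\label{eq:min}
\sigma_{k+1}=\theta\min\{s_k\sigma_k,R(v_{k+1})\}.
\end{equation}
If the second term is the minimum, then $e_{k+1}/\sigma_{k+1}\le m$. Otherwise, Lemma~\ref{le:eb} gives $e_{k+1}/\sigma_{k+1}\le\frac12e_k/\sigma_k+C'$. Therefore $e_k=O(\sigma_k)$, and so $\nm{d_k}=O(\sigma_k)$ and $p_k=O(\sigma_k)$.

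Since $\sigma_{k+1}/\sigma_k\to0$, we have $p_k\le2^{-k}\sigma_0$, and thus $\lambda_{k+1}=\mu_k$, for large $k$. Lemma~\ref{le:eb} now gives $R(v_{k+1})=O(s_k\sigma_k)$, so $R(v_{k+1})=O(\sigma_{k+1})$ by~\eqref{eq:min}. The last inequality of that lemma then yields $s_k=O(\sigma_k)$. In summary,
\begin{equation}\label{eq:fin}
\nm{v_{k+1}-v_k}=O(\sigma_k),\qquad\sigma_{k+1}\le\sigma_k/2,\qquad\sigma_{k+1}=O(\sigma_k^2),\qquad\sigma_k=O(R(v_k)).
\end{equation}
By the first two relations, $\{v_k\}$ has a limit $v^*$, and $\nm{v_k-v^*}=O(\sigma_k)$. Since $R(v_k)\to0$, \eqref{eq:eb} shows that $v^*\in\{\bar x\}\times\Lambda$. Finally, $\nm{v_{k+1}-v^*}=O(\sigma_k^2)=O(R(v_k)^2)=O(\nm{v_k-v^*}^2)$.
\end{proof}

A standard argument for nonisolated solutions (cf.~\cite{Fi}) gives the same conclusion for the iteration of~\cite{Ya}, with inexactness measured as in Definition~\ref{de:approx}.

\begin{corollary}\label{co:quad}
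Suppose that (A1), (A2), and~\eqref{eq:eb} hold. For $v_0$ close enough to $\bar v$, the iteration $\sigma_k=R(v_k)$, $v_{k+1}=(x_k+d_k,\mu_k)$ is well defined and converges Q-quadratically to a point of $\{\bar x\}\times\Lambda$.
\end{corollary}

\begin{proof}
If $v_k$ is near $\bar v$, then $\Delta_k\le C\nm{v_k-\bar v}$ by~\eqref{eq:init}, and $e_k\le m\sigma_k$. Proposition~\ref{pr:step} and Lemma~\ref{le:eb} give, in turn, $\nm{d_k}\le C'\sigma_k$, $s_k\le C'\sigma_k$, and $\sigma_{k+1}\le C'\sigma_k^2$. For $v_0$ close enough to $\bar v$, induction shows that $\sigma_{k+1}\le\sigma_k/2$ and $\nm{v_k-v_0}\le C'\sigma_0$ for all $k$. Thus~\eqref{eq:fin} holds, and we conclude as above.
\end{proof}

We return to the situation without an error bound.

\begin{theorem}\label{th:order}
Let $q\ge2$ and $\omega\coloneqq(q+1)/2$, and suppose that (A1) and (A2) hold. There are $\bar\theta,r,C>0$, depending only on $M$ and $q$, such that Algorithm~\ref{al:2} is well defined whenever $\theta\ge\bar\theta$ and $\nm{v_0-\bar v}\le r$. Its evaluation points then satisfy
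\[
\nm{z_j-\bar x}\le\sigma_0^{\,\omega^j/4}\qquad(j\ge0).
\]
If there are only finitely many of them, the last one is $\bar x$. Moreover, $\nm{x_k-\bar x}\le(C\theta^2/k)^{k/4}$ for $k\ge1$, and $\{\lambda_k\}$ converges weakly to an element of $\Lambda$.
\end{theorem}

\begin{proof}
For small $r$, Proposition~\ref{pr:main} gives $e_k\le\frac12\sqrt{\sigma_k}$. The last sentence of the theorem follows from that proposition and~\eqref{eq:amgm}. If some $z_j$ is never replaced, then $\nm{x_k-z_j}^{q+1}\le\sigma_k\tau_k\to0$, so $z_j=\bar x$.

Let $z_j$ be selected in iteration $k_j$, where $k_0=0$, and put $N_j\coloneqq-\log\sigma_{k_j}\ge N_0$. For $k=k_{j+1}$, we have $\nm{x_k-z_j}+\sqrt{\sigma_k}\le2\sqrt{\sigma_{k_j}}$ and $\sigma_k\le\frac12(\log\sigma_k)^{-2}$. The test in Step~1 therefore implies
\[
\sigma_k(\log\sigma_k)^{-2}\le2^{q+2}\sigma_{k_j}^{\omega}.
\]
We can make $N_0$ large by reducing $r$. Taking logarithms then gives
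\[
\omega N_j\le N_{j+1}+2\log N_{j+1}+(q+2)\log2\le N_{j+1}\bigl(1+N_{j+1}^{-1/2}\bigr).
\]
For $N_0\ge25$, this yields $N_{j+1}\ge\frac54N_j$. Hence $\prod_{j\ge1}(1+N_j^{-1/2})\le2$ for large $N_0$, and so $N_j\ge\omega^jN_0/2$. Finally, $\nm{z_j-\bar x}\le\exp(-N_j/2)\le\sigma_0^{\,\omega^j/4}$.
\end{proof}

The order in Theorem~\ref{th:order} counts evaluation points. We do not claim a uniform bound on the number of subproblems solved between two of them.

\section{Optimality of the rates}\label{se:low}
We consider deterministic methods started at $v_0=(0,0)$. Each choice of such a method is an arbitrary function of all information received so far. There are the following classes.
\begin{itemize}
\item At stage $k$, a method of class $\mathcal M_1$ receives $f,f',G,G'$ at $x_k$, chooses $\lambda_k$, receives $L_{xx}(x_k,\lambda_k)$, and chooses $x_{k+1}$.
\item At stage $k$, a method of class $\mathcal M_q$, $q\ge2$, receives all derivatives of $f$ and $G$ of orders $0,\dots,q$ at $x_k$, and chooses $x_{k+1}$.
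\end{itemize}
A method that produces no further point is regarded as repeating its last one. Once a rule for selecting subproblem solutions is fixed, $\mathcal M_1$ contains ordinary SQP, the method of~\cite{Ya}, and Algorithm~\ref{al:1}. Algorithm~\ref{al:2}, viewed as generating $\{z_j\}$, belongs to $\mathcal M_q$.

Let $X=Y$ be the Hilbert sum of the spaces $E_j\coloneqq\mathbb R^{2j+2}$, $j\ge0$, and let $K=\{0\}$ and $f(x)=\frac12\nm x^2$. We call problem~\eqref{P} a \emph{$q$-problem} if $G$ is a continuous polynomial of degree $q+1$, the solution $\bar x$ is unique, and (A1) and (A2) hold at a KKT point $\bar v=(\bar x,\bar\lambda)$ with $M=1+(q+1)!$.

\begin{lemma}\label{le:chain}
Let $q\ge1$, and let $b=(b_j)_{j\ge0}\in\ell^2$ be positive, with $\nm b\le\frac16$ and $b_j\ge b_{j-1}/2$. Define $\xi_0\coloneqq b_0$ and $\xi_j\coloneqq(b_j\xi_{j-1}^{q+1})^{1/2}$. For every method in $\mathcal M_q$, there is a $q$-problem with $\nm{\bar v}\le3\nm b$ on which $\nm{x_k-\bar x}\ge\xi_k$ for all $k$.
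\end{lemma}

\begin{proof}
By induction, $\xi_j\le b_j$, because $\xi_{j-1}^{q+1}\le b_{j-1}^2\le b_j$. Let $\mathcal D$ act on $E_j$ as multiplication by $\xi_j/b_j\in(0,1]$. For unit vectors $u_j\in E_j$, to be chosen below, set
\[
G(x)\coloneqq\mathcal Dx-\xi_0u_0-\sum_{j\ge1}(u_{j-1},x)^{q+1}u_j.
\]
The multilinear map $(h_0,\dots,h_q)\mapsto\sum_{j\ge1}\prod_i(u_{j-1},h_i)\,u_j$ has norm at most one. Hence $G$ is a continuous polynomial whose derivatives of all positive orders are bounded by $1+(q+1)!$ on the unit ball. Solving $G(x)=0$ successively in $E_0,E_1,\dots$ shows that $\bar x\coloneqq\sum_j\xi_ju_j$ is the only feasible point. It satisfies $\nm{\bar x}\le\nm b$, so $B(\bar x,1/M)$ lies in the unit ball.

For $\bar\lambda=-\sum_j\pi_ju_j$, the equation $L_x(\bar x,\bar\lambda)=0$ is equivalent to
\[
\pi_j=b_j+(q+1)b_j\xi_j^{q-1}\pi_{j+1}\qquad(j\ge0).
\]
The right side defines a contraction of the nonnegative cone of $\ell^2$ with factor at most $(q+1)6^{-q}\le\frac13$. Thus there is a solution $\pi\ge0$ with $\nm\pi\le\frac32\nm b$. Then $\nm{\bar v}\le3\nm b$ and
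\[
\ip{Hh}h=\nm h^2+q(q+1)\sum_{j\ge1}\pi_j\xi_{j-1}^{q-1}(u_{j-1},h)^2\ge\nm h^2\qquad(h\in X).
\]
So every choice of the $u_j$ gives a $q$-problem.

Let $G_k$ be obtained from $G$ by keeping only the terms with $j\le k$ in the sum. It depends only on $u_0,\dots,u_k$. Suppose that the method has produced $x_0,\dots,x_k$ and, if $q=1$, also $\lambda_0,\dots,\lambda_{k-1}$. These are at most $2k+1$ vectors, so we can choose $u_k\in E_k$ orthogonal to all of them. We answer the queries of stage $k$ with $f$ and $G_k$, and continue recursively.

For $j>k$ we have $(u_{j-1},x_k)=0$. Hence $G-G_k$ and its derivatives up to order $q$ vanish at $x_k$. If $q=1$, we also have $(\lambda_k,u_j)=0$ for $j>k$, so $(\lambda_k,G(\cdot)-G_k(\cdot))$ vanishes identically. All answers are therefore correct for $G$, and $\{x_k\}$ is the sequence that the method generates on this problem. Finally, $\nm{x_k-\bar x}\ge(\bar x-x_k,u_k)=\xi_k$.
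\end{proof}

\begin{theorem}\label{th:lower}
Let $0<r\le\frac12$. In each of the following statements, the problem satisfies $\nm{v_0-\bar v}\le r$.
\begin{itemize}
\item[(i)] For every method in $\mathcal M_1$ and every $n\ge1$, there is a $1$-problem on which
\[
\nm{x_n-\bar x}\ge\frac r6\Bigl(\frac{r^2}{144\,n}\Bigr)^{n/4}.
\]
\item[(ii)] For every method in $\mathcal M_1$, there is a $1$-problem on which $\nm{x_k-\bar x}\ge k^{-(1/4+o(1))k}$ as $k\to\infty$. In particular, the method has no R-order greater than one on this problem.
\item[(iii)] For every $q\ge2$ and every method in $\mathcal M_q$, there is a $q$-problem on which $\nm{x_k-\bar x}\ge(r^2/288)^{\omega^k}$ for all $k$, where $\omega=(q+1)/2$.
\end{itemize}
\end{theorem}

\begin{proof}
Each sequence $b$ below satisfies $\nm b\le r/3$ and $b_j\ge b_{j-1}/2$, so Lemma~\ref{le:chain} applies.

(i) Take $b_j=r/(6\sqrt n)$ for $j\le n$ and $b_j=2^{n-j}b_n$ for $j>n$. Then $\xi_n=b_0^{1+n/2}$, and the claim follows from $\sqrt n\le4^{n/4}$.

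(ii) Take $b_j=r/(6\sqrt{j+3}\,\log(j+3))$, for which $\nm b^2\le r^2/(36\log2)$. Since $b$ is decreasing, $\xi_k\ge b_k^{1+k/2}=k^{-(1/4+o(1))k}$.

(iii) Take $b_j=2^{-j}r/6$. From $\log(1/\xi_k)=\omega\log(1/\xi_{k-1})+\frac12\log(1/b_k)$ and $\omega\ge\frac32$, we obtain
\[
\omega^{-k}\log\frac1{\xi_k}\le\log\frac6r+\frac12\sum_{j\ge1}\Bigl(\frac23\Bigr)^j\Bigl(\log\frac6r+j\log2\Bigr)=\log\frac{288}{r^2}.\qedhere
\]
\end{proof}

Part (i) matches Theorem~\ref{th:rate} with $\theta=\bar\theta$, both in the number of iterations and in the initial distance. Part (iii) matches the order in Theorem~\ref{th:order}.

These lower bounds persist under the RCQ. With the same $G$ and an additional variable $\zeta\in\mathbb R$, consider
\[
\text{minimize}\quad\zeta+\tfrac12\zeta^2+\tfrac12\nm x^2\qquad\text{subject to}\quad(\zeta,G(x))\in\{(a,y)\in\mathbb R\times Y;\ \nm y\le a\},
\]
with Hilbert norms on the product spaces. The point $(0,\bar x)$ has the multiplier $(-1,\bar\lambda)$, and the Hessian of the Lagrangian is coercive on the whole space. The RCQ holds because the range of the constraint derivative contains the interior point $(1,0)$ of the cone. For a method started at $(0,0)$ with multiplier $(-1,0)$, the choice of the $u_k$ in Lemma~\ref{le:chain} works without change. Hence the SRCQ in the theorem of~\cite{Ya} cannot be replaced by the RCQ.

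\section{Conclusions}
Stabilized SQP in Banach spaces needs no CQ for fast local convergence, provided that the multiplier update and the stabilization parameter are suitably modified. Under the SOSC alone, the optimal worst-case error with the usual SQP information is of the form $(C/k)^{k/4}$, and the optimal order per evaluation with derivatives up to order $q\ge2$ is $(q+1)/2$. The proposed methods attain these rates. The first of them also retains Q-quadratic convergence under the hypotheses of~\cite{Ya}, and more generally under the error bound.

Two questions remain. Without the error bound, we proved only weak convergence of the multipliers, and we do not know whether it is strong. It would also be useful to extend the analysis to second-order conditions that account for the curvature of $K$.

\end{document}
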